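# Weighted Sample Average Approximation on General State Spaces: Optimal Guarantees for Every Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for sample average approximation (SAA) with dependent data are usually stated through mixing coefficients, and are sharp only for the worst source with those coefficients. We determine how much data each individual Markov source requires. Let $H(p)$ be the largest expected time that the chain needs to hit a set of stationary probability at least $p$. For every known Markov chain on any standard Borel space, the number of steps needed to solve Lipschitz stochastic convex optimization to accuracy $\varepsilon$ is $H(\Theta(\varepsilon^2))$, up to a factor polylogarithmic in $1/\varepsilon$ alone. Neither the size of the state space nor the dimension of the decision variable enters. The chain may be non-reversible or periodic, and it need not have transition densities. The optimal method is a regularized SAA with nonnegative weights that do not depend on the loss. The same characterization holds for the fixed point residual of random nonexpansive operators. An example shows that the method can be polynomially faster than equal weights, thinning, multiple replication, and any other scheme that first produces independent samples.

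## Introduction

Stochastic optimization minimizes an expected loss, and SAA does so by replacing the expectation with an average over data. These data often come from one run of a Markov chain. Wang et al. (2022) study SAA and stochastic Krasnosel'skiĭ–Mann (S-KM) iterations under $\phi$-mixing. They also compare three uses of a dependent source numerically: keeping every observation, keeping every $m$-th one, and restarting the chain. Two basic questions remain.

- A mixing bound treats all sources with the same coefficients alike. How long a trajectory does a *given* source require?
- Is some form of SAA optimal for every source, and how should it use the observations?

We answer both questions for known Markov sources. Consider

$$J^*=\min_{x\in\mathbb X}\Big\{J(x)=\int_\Xi \ell(x;\xi)\,\pi(d\xi)\Big\},\tag{1}$$

where $\ell$ is convex in $x$ and $\pi$ is invariant for a Markov kernel $P$. The loss is revealed only at the states $\xi_0,\xi_1,\dots$ that the chain visits. The kernel is known, as it is when a sampler has been designed for $\pi$. A set of probability $p$ can shift the mean of a square-integrable gradient by $\sqrt p$, so an $\varepsilon$-accurate method must wait long enough to hit any given set of probability about $\varepsilon^2$. We show that this is essentially the only obstruction.

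Generality of the state space is the main difficulty. The examples that motivate Wang et al. include a walk on exponentially many knapsack solutions and an autoregression whose transitions are singular with respect to $\pi$. In the first, a factor $\log|\Xi|$ can be of the order of the dimension. In the second it is infinite. Nor can the problem be reduced to independent data. We exhibit a trajectory that suffices for optimization although it contains far too few independent samples.

The closest result in optimization is that of Duchi et al. (2012). They obtain accuracy $\varepsilon$ in about $t_{\rm mix}/\varepsilon^2$ steps and prove optimality over the class of sources with mixing time $t_{\rm mix}$. Dorfman and Levy (2022) adapt to an unknown mixing time, and Kaya et al. (2026) treat nonexpansive maps along Markov trajectories. Even (2023) gives upper and lower bounds for finite sums through hitting times of single states, which are infinite for typical continuous chains. In probability, hitting times of sets of *constant* mass characterize mixing of finite reversible chains (Aldous 1982; Peres and Sousi 2015).

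Reweighting dependent observations is not new. Azaïs, Delyon and Portier (2018) use it for smooth integrands on Euclidean spaces. Chen, Valiant and Valiant (2020) compute near-optimal linear weights for a known sampling law on a finite population. Those weights may be negative, which would destroy convexity in (1). Soft local times (Popov and Teixeira 2015; de Bernardini, Gallesco and Popov 2016) couple a chain with independent samples, but they rely on transition densities. We know of no published characterization of the complexity of (1) for an individual chain on a general space.

Our contributions are as follows.

- **Positive weights.** A trajectory of length $H(p)\,\mathrm{polylog}(1/p)$ carries nonnegative weights that integrate each square-integrable function about as accurately as $1/p$ independent samples.
- **Optimal guarantees.** Regularized SAA with these weights is minimax optimal for every chain, up to the polylogarithmic factor and a constant factor in accuracy.
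- **Fixed points.** The same weights give the optimal data requirement for nonexpansive fixed point problems. Each subproblem is solved by a linearly convergent KM iteration.

All proofs are in the Appendix.

## SAA with Dependent Data

### Thinning and Multiple Replication

Both approaches spend about one mixing time on each retained observation. Keeping every observation avoids this waste, but equal weights overrepresent the regions where the chain happened to linger. We keep the observations and correct for that imbalance.

### Weighted SAA

Write $\nu(g)=\int g\,d\nu$. We replace $\pi$ by a measure $\nu=\sum_k w_k\delta_{\xi_k}$ with $w_k\ge0$, supplied by Theorem 1 below. We then solve a short sequence of regularized problems, following the iterative localization of Feldman, Koren and Talwar (2020).

> **Algorithm 1: Weighted SAA**
>
> **Input:** a starting point $x_0$ and $p\in(0,1/4]$. Set $n=\lceil\log_2p^{-1/2}\rceil$.
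>
> **For** $i=1,\dots,n$:
> 1. Continue the trajectory and form a measure $\nu_i$ by the scheme of Theorem 1.
> 2. Set $\lambda_i=2^i\sqrt p$ and $x_i=\arg\min_{x\in\mathbb X}\{\nu_i(\ell(x;\cdot))+\frac{\lambda_i}2\|x-x_{i-1}\|^2\}$.
>
> **Output:** $x_n$.

## Statistical Guarantees

### Preliminaries

Throughout, $\Xi$ is a standard Borel space with at least two points, and $P$ is a Markov kernel with invariant probability $\pi$. We write $\mathbb E_z$ for expectation given $\xi_0=z$, and $\operatorname{osc}f=\sup f-\inf f$. The letter $C$ denotes absolute constants.

**Definition 1.** Let $\tau_A=\min\{k\ge0:\xi_k\in A\}$ and $H(A)=\sup_z\mathbb E_z\tau_A$. The *hitting profile* is
$$H(p)=\sup\{H(A):\pi(A)\ge p\}.$$

**Definition 2.** A *procedure* knows $P$ and may randomize. At time $k$ it observes $\xi_k$ and the whole function $\ell(\cdot;\xi_k)$. It returns a point at a stopping time $\sigma$. Its *cost* is the supremum of $\mathbb E_z\sigma$ over initial states and problem instances. A *weighting scheme* observes only the states and returns $\sum_{k\le\sigma}w_k\delta_{\xi_k}$ with all $w_k\ge0$.

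The profile is never worse than the mixing bound. With $\phi(k)=2\sup_z d_{\rm TV}(P^k(z,\cdot),\pi)$,

$$H(p)\le p^{-1}\Big(1+\sum_{k\ge1}\phi(k)\Big).\tag{2}$$

Indeed, if the sum is finite, then $\psi=\sum_{k\ge0}(P^k1_A-\pi(A))$ solves $(I-P)\psi=1_A-\pi(A)$. Optional stopping gives $\pi(A)\mathbb E_z\tau_A\le\operatorname{osc}\psi\le1+\sum_{k\ge1}\phi(k)$.

### Assumption and Main Results

**Assumption 1.** The set $\mathbb X\subset\mathbb R^d$ is compact and convex, with diameter at most one, and $d$ is arbitrary. Each $\ell(\cdot;\xi)$ is convex and $M(\xi)$-Lipschitz on $\mathbb R^d$, with $\pi(M^2)\le1$. Each $\ell(x;\cdot)$ is integrable.

Our first theorem involves no loss function.

**Theorem 1 (Positive weights).** *Let $p\in(0,1/4]$ and $H(p)<\infty$. There are a set $E$ with $\pi(E)<p$, a weighting scheme, and a random nonnegative measure $\nu^*$ with the following properties, where $\pi'=\pi(\cdot\mid\Xi\setminus E)$.*

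1. *The scheme has cost at most $C\,H(p)\log^{24}(1/p)$.*
2. *From every initial state, the law of its output is within total variation distance $p^2$ of the law of $\nu^*$.*
3. *For every $d$ and every measurable $g:\Xi\to\mathbb R^d$ with $\pi(\|g\|^2)<\infty$,*
$$\mathbb E\|\nu^*(g)-\pi'(g)\|^2\le\frac{p}{\log^2(1/p)}\,\pi'(\|g\|^2).$$

Discarding $E$ is harmless. We have $\pi'\le2\pi$, and by Cauchy–Schwarz,

$$\|\pi'(g)-\pi(g)\|\le(\sqrt p+2p)\,\pi(\|g\|^2)^{1/2}\le2\sqrt p\,\pi(\|g\|^2)^{1/2}.\tag{3}$$

Consequently,

$$\mathbb E\|\nu^*(g)-\pi(g)\|^2\le12\,p\,\pi(\|g\|^2).\tag{4}$$

The proof has three steps. First, hitting estimates show that after a short time the chain acts on each *fixed* test function as though it had a bounded transition density. Second, duality produces one bounded kernel that imitates the chain to constant accuracy, and a geometric series makes the error polynomially small. The occupation measure of a block of data then behaves like $h\pi$ for a bounded random function $h$. Third, successive blocks correct one another multiplicatively, which keeps the weights nonnegative.

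Let $N(\varepsilon)$ be the infimum of the costs of procedures that guarantee $\mathbb EJ(\hat x)-J^*\le\varepsilon$ from every initial state, on every instance satisfying Assumption 1.

**Theorem 2 (Optimality for every chain).** *For every $P$ and every $\varepsilon\in(0,1/8]$,*
$$\tfrac12H(16\varepsilon^2)\ \le\ N(\varepsilon)\ \le\ C\,H(\varepsilon^2/100)\log^{25}(1/\varepsilon).$$
*Algorithm 1 with $p=\varepsilon^2/100$ attains the upper bound. The lower bound holds already for linear losses in dimension one.*

By (2), Theorem 2 recovers the usual mixing rate up to logarithms. We have not optimized the exponent 25. The lower bound uses Lipschitz constants bounded in mean square, so uniformly Lipschitz losses may be easier on particular chains.

**Corollary 1 (Out-of-sample guarantee).** *Let $\beta\in(0,1/2)$. At $C\log(1/\beta)$ times the upper bound of Theorem 2, one obtains $\hat x$ with $\mathbb P\{J(\hat x)\le J^*+4\varepsilon\}\ge1-\beta$.*

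## Computational Tractability

Since the weights are nonnegative, each subproblem in Algorithm 1 is a strongly convex finite sum. Standard proximal and splitting methods therefore apply.

Positivity also preserves nonexpansiveness. Let $T(\cdot;\xi)$ be nonexpansive on $\mathbb R^d$, and put $w=\nu_i(\Xi)$. The analogue of step 2 takes $x_i$ to be the fixed point of

$$S_i(x)=\frac{\nu_i(T(x;\cdot))+\lambda_ix_{i-1}}{w+\lambda_i}.\tag{5}$$

For $\theta\in(0,1]$, the KM step $x\leftarrow x+\theta(S_i(x)-x)$ contracts by the factor $1-\theta\lambda_i/(w+\lambda_i)$. Taking $g=1$ in (4) shows that $w$ is typically close to one. Our theorems count observations and assume that the subproblems are solved exactly.

The weights depend only on $P$, $p$, the trajectory and auxiliary randomness. Their construction uses a minimax argument, and we do not claim that they can be computed efficiently for every chain.

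## S-KM Performance with Non-i.i.d. Data

We now measure error by the fixed point residual. A procedure observes $T(\cdot;\xi_k)$ in place of the loss.

**Assumption 2.** Each $T(\cdot;\xi)$ is nonexpansive on Euclidean $\mathbb R^d$, with $d$ arbitrary. The mean operator $\bar T(x)=\pi(T(x;\cdot))$ has a fixed point $x^*$ such that $\|x^*-x_0\|\le1$ and $\pi(\|T(x^*;\cdot)-x^*\|^2)\le1$.

Define $N_{\rm fix}(\varepsilon)$ in the same way as $N(\varepsilon)$, under Assumption 2 and with the requirement $\mathbb E\min\{1,\|\bar T\hat x-\hat x\|\}\le\varepsilon$.

**Theorem 3 (Optimal fixed point residual).** *For every $P$ and every $\varepsilon\in(0,1/8]$,*
$$\tfrac12H(16\varepsilon^2)\ \le\ N_{\rm fix}(\varepsilon)\ \le\ C\,H(\varepsilon^2/C)\log^{25}(1/\varepsilon).$$
*Algorithm 1, with step 2 replaced by (5), attains the upper bound.*

## Application

The next example separates weighted SAA from the usual approaches. For $L\ge3$, let $Y_k$ be the lazy simple random walk on a cycle of length $L$. Let $Z_k$ be an independent lazy walk on a 3-regular expander with $2^{L^2}$ vertices. The chain $\xi_k=(Y_k,Z_k)$ has mixing time of order $L^2$. Constants below may depend on the spectral gap of the expander.

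**Proposition 1 (Separation).**

1. *For $2^{-L^2}\le p\le1/4$, we have $H(p)\asymp L^2+1/p$.*
2. *For $2\le K\le2^{L^2/8}$, any rule that selects $K$ independent $\pi$-distributed states from the trajectory needs $\Omega(KL^2)$ steps in expectation.*
3. *There is a function of variance one whose equally weighted average over $K\ge L^2$ stationary steps has variance $\Omega(L^2/K)$.*

Take $\varepsilon=1/L$ with $L$ large. Weighted SAA uses $L^2\,\mathrm{polylog}(L)$ steps. Thinning and multiple replication at the mixing time use order $L^4$ steps to collect $\varepsilon^{-2}$ samples. By item 2, no adaptive rule for selecting that many independent samples does better. By item 3, equal weights also need order $L^4$ steps to reach root mean square residual $\varepsilon$, even for operators that are constant in $x$. A bound with an extra factor $\log|\Xi|\asymp L^2$ would show no gain here.

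## Conclusion

For a known Markov source, the data needed for convex optimization and for nonexpansive fixed point problems are determined by hitting times of sets of probability about $\varepsilon^2$. SAA attains this limit once its weights are chosen properly, whatever the size of the state space. The correct power of the logarithm, efficient computation of the weights, and the corresponding characterization for non-Markov sources remain open.

## Appendix

### A. Consequences of Hitting Estimates

Norms $\|\cdot\|_q$, inner products and adjoints refer to the invariant law of the chain under discussion. Let $X_s$ be the chain run at the jumps of an independent rate-one Poisson clock, with semigroup $P_s$. A procedure can simulate this clock. Mean hitting times are the same for $X$ and $\xi$. For $a>0$, the resolvent

$$R_a=\frac1a\int_0^\infty e^{-s/a}P_s\,ds=(I+a(I-P))^{-1}$$

is a Markov kernel that preserves $\pi$.

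Given $t>0$, write $R=R_t$. Put $u_A(z)=\mathbb E_ze^{-\tau_A/t}$, using the hitting time of $X$, and $c(A)=\pi(u_A)$. For bounded $f\ge0$ and $s\ge0$, the strong Markov property gives two facts.

- **(F1)** If $Rf\ge s$ on $A$, then $Rf\ge su_A$ everywhere. Hence $s\,c(A)\le\pi(f)$.
- **(F2)** If $f=0$ off $A$ and $Rf\le s$ on $A$, then $Rf\le s$ everywhere.

**Lemma 1.** *Suppose $H(1/2)\le t$. For bounded $f$, we have $\operatorname{osc}Rf\le\frac56\operatorname{osc}f$. For every bounded randomized stopping time $\sigma$,*

$$\Big|\mathbb E_z\sum_{k<\sigma}f(\xi_k)-\pi(f)\,\mathbb E_z\sigma\Big|\le6t\operatorname{osc}Rf.\tag{6}$$

*Proof.* By Jensen's inequality, $u_A\ge1/e$ whenever $\pi(A)\ge1/2$. Let $0\le f\le1$. One of $\{Rf\ge1/2\}$ and $\{R(1-f)\ge1/2\}$ has probability at least $1/2$. By (F1), either $Rf\ge1/(2e)$ everywhere or $R(1-f)\ge1/(2e)$ everywhere. This proves the first claim.

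It follows that $\psi=t\sum_{k\ge1}(R^kf-\pi(f))$ converges uniformly, with $\operatorname{osc}\psi\le6t\operatorname{osc}Rf$. Since $t(I-P)R=I-R$, we have $(I-P)\psi=f-\pi(f)$. Optional stopping gives (6). ∎

Call a chain *$(t,b)$-regular* if
$$H(A)\le \frac{t}{\min\{1,b\pi(A)\}}\qquad\text{whenever }\pi(A)>0.$$
Such a chain is also $(tb'/b,\,b')$-regular for every $b'\ge b$.

**Lemma 2.** *Let $p\le1/4$ and $t=H(p)<\infty$. There is a set $E$ with $\pi(E)<p$ such that the chain of successive visits to $\Xi\setminus E$ is $(72t,1/p)$-regular. Moreover, a stopping time preceded by $v$ such visits in expectation has mean at most $2v+12t$.*

*Proof.* The set function $c$ is subadditive and continuous along increasing sequences. Also, $c(A)>1/3$ if $\pi(A)\ge p$. Consider the sets satisfying
$$c(E)\le\tfrac16\min\{1,\pi(E)/p\}.$$
They include $\emptyset$, have probability less than $p$, and are closed under increasing unions. By greedy exhaustion, choose one that is maximal up to null sets.

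Let $A$ be disjoint from $E$, with $\pi(A)>0$. If $\pi(E\cup A)\ge p$, then $c(A)\ge c(E\cup A)-c(E)\ge1/6$. Otherwise, maximality gives $c(A)\ge c(E\cup A)-c(E)\ge\pi(A)/(6p)$. In both cases,
$$c(A)\ge\tfrac16\min\{1,\pi(A)/p\}.$$

The function $f=u_A+t(I-P)u_A$ vanishes off $A$, by conditioning on the first jump. It satisfies $Rf=u_A$ and $\pi(f)=c(A)$. Applying (6) to truncations of $\tau_A$ gives $c(A)H(A)\le6t$.

The chain of visits to $\Xi\setminus E$ has invariant law $\pi'\le2\pi$ (Douc et al. 2018, Chapter 3). Its hitting times are no larger than those of $\xi$. This proves regularity. The last claim follows from (6) with $f=1_{\Xi\setminus E}$ and monotone convergence. ∎

The next lemma combines a capacity estimate in the style of Maz'ya with the integration step from Doob's maximal inequality.

**Lemma 3.** *For a $(t,b)$-regular chain and nonnegative $f,g\in L^2(\pi)$,*

$$\langle g,Rf\rangle\le18\|f\|_1\|g\|_1+\frac{136}b\|f\|_2\|g\|_2.\tag{7}$$

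*Proof.* Let $\theta=\min\{1,b\pi(A)\}>0$. The stationary process hits $A$ by time $2t/\theta$ with probability at least $1/2$. This interval is covered by at most $3/\theta$ intervals of length $t$. By stationarity, $\mathbb P_\pi(\tau_A\le t)\ge\theta/6$, so $c(A)\ge\theta/17$.

We may assume that $f$ is bounded and $\|f\|_1>0$. Put $u=(Rf-18\|f\|_1)_+$. By (F1), $c(\{u>0\})\le1/18$, and hence $b\pi(u>0)<1$.

For $s>0$, (F2) gives $R(f1_{u\le s})\le18\|f\|_1+s$. Thus $R(f1_{u>s})\ge s$ on $\{u>2s\}$. By (F1),
$$\frac{sb}{17}\,\pi(u>2s)\le\pi(f1_{u>s}).$$
Integrating over $s$ gives $b\|u\|_2^2/136\le\langle f,u\rangle$, so $\|u\|_2\le136\|f\|_2/b$. Since $Rf\le18\|f\|_1+u$, (7) follows. ∎

### B. A Bounded Kernel That Imitates the Chain

In this section and in Lemma 6, the chain is $(t,b)$-regular and $b$ exceeds a sufficiently large absolute constant. Set

$$\Lambda=\log b,\quad j=\lceil6\Lambda\rceil,\quad m=\lceil\Lambda^4\rceil,\quad U=\Lambda^7,$$
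$$B=mb,\quad\delta=b^{-3j},\quad a=272t/b,\quad Q=R_a^m.$$

In particular, $a\le t$ and $B+2\le b^2$. Define

$$\mathcal D=\{v:0\le v\le B,\ \pi(v)=1\},\qquad\Gamma(f)=\sup_{v\in\mathcal D}\pi(vf).$$

**Lemma 4.** *If $|f|\le1$, then $\|(Q^*f-\Gamma(f))_+\|_2\le2^{1-m}$.*

*Proof.* As kernels, $R_a\le(t/a)R$. By (7), for nonnegative $f_1,f_2$,
$$\langle f_1,R_af_2\rangle\le b\|f_1\|_1\|f_2\|_1+\tfrac12\|f_1\|_2\|f_2\|_2 .$$

Let $s\in[-1,1]$ be an upper $1/B$-quantile of $f$, and let $e_0=(f-s)_+$. A density in $\mathcal D$ that equals $B$ on $\{f>s\}$ and vanishes on $\{f<s\}$ shows that $s+B\|e_0\|_1\le\Gamma(f)$.

Define $e_{i+1}=(R_a^*e_i-b\|e_i\|_1)_+$. Then $\|e_{i+1}\|_1\le\|e_i\|_1$, and
$$\|e_{i+1}\|_2^2=\langle e_i,R_ae_{i+1}\rangle-b\|e_i\|_1\|e_{i+1}\|_1\le\tfrac12\|e_i\|_2\|e_{i+1}\|_2 .$$
Iterating gives $Q^*f\le s+mb\|e_0\|_1+e_m\le\Gamma(f)+e_m$, with $\|e_m\|_2\le2^{1-m}$. ∎

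The exceptional set in Lemma 4 depends on $f$, so the lemma does not say that $Q$ has a density. We obtain a substitute by adapting the duality proof of the dense model theorem (Reingold et al. 2008; Gowers 2010), together with Maurey's sampling argument (Pisier 1981).

**Lemma 5.** *There is a measurable function $\kappa$ with $\kappa(\cdot,y)\in\mathcal D$ for every $y$ and the following property. If $Kg(z)=\int\kappa(z,y)g(y)\pi(dy)$ and $D=Q-K$, then*

$$\|(|D^*f|-\tfrac12)_+\|_1\le2\delta\qquad\text{for all }|f|\le1.\tag{8}$$

*Proof.* The admissible kernels form a convex, weakly compact subset of $L^2(\pi\otimes\pi)$. For each $f$, the quantity $\|(Q^*f-K^*f-\frac12)_+\|_1$ is convex and continuous in $\kappa$. It suffices to make all these quantities at most $\delta$, since $-f$ is also a test function. By compactness and Sion's minimax theorem, it is enough to bound an average of them over finitely many functions $f_i$, with probability weights $\omega_i$.

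Put $\alpha_i(y)=Q^*f_i(y)\in[-1,1]$ and
$$V(y)=\min_{v\in\mathcal D}\sum_i\omega_i\big(\alpha_i(y)-\pi(vf_i)-\tfrac12\big)_+\le\tfrac32 .$$
A nearly optimal $v$ can be chosen measurably by discretizing the finite vector $\alpha(y)$. It therefore suffices to prove $\pi(V>\delta/3)\le\delta/5$, which gives $\pi(V)<\delta$.

Fix $y$ with $V(y)>\delta/3$. A second use of the minimax theorem gives numbers $s_i\in[0,1]$ such that
$$\sum_i\omega_is_i\big(\alpha_i(y)-\tfrac12\big)-\Gamma\Big(\sum_i\omega_is_if_i\Big)>\delta/3 .$$
The left side is at most $\frac32\sum_i\omega_is_i$. Hence the probability vector $\rho_i\propto\omega_is_i$ satisfies $\rho_i\le5\omega_i/\delta$. With $\bar f=\sum_i\rho_if_i$,
$$\sum_i\rho_i\alpha_i(y)>\Gamma(\bar f)+\tfrac12 .$$

Draw a list $I$ of $r=\lceil128\log(34B)\rceil$ independent indices from $\rho$, and let $f_I$ be the average of the corresponding functions. By Hoeffding's inequality,
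$$Q^*f_I(y)\ge\sum_i\rho_i\alpha_i(y)-\tfrac18$$
except with probability $e^{-r/128}$. Moreover,
$$\Gamma(f_I)\le\Gamma(\bar f)+\tfrac18+2B\,\pi(f_I-\bar f>\tfrac18).$$
The last term has mean at most $2Be^{-r/128}$, again by Hoeffding's inequality. It therefore exceeds $1/8$ with probability at most $16Be^{-r/128}$. Thus, with probability at least $1/2$,

$$Q^*f_I(y)\ge\Gamma(f_I)+\tfrac18.\tag{9}$$

If the indices are instead drawn from $\omega$, then (9) has probability at least $\frac12(\delta/5)^r$. For each fixed $I$, Lemma 4 shows that (9) holds on a set of $y$ of probability at most $256\cdot4^{-m}$. Fubini's theorem now gives
$$\pi(V>\delta/3)\le512\cdot4^{-m}(5/\delta)^r .$$
This is at most $\delta/5$, because $(r+1)\log(5/\delta)=O(\Lambda^3)$ and $m\ge\Lambda^4$. ∎

The operator $D^*$ has norm at most $1+B$ on $L^1$. Apply (8) repeatedly, each time separating the clipped part from the excess. For $|f|\le1$ and $0\le i\le j$, this gives

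$$(D^*)^if=f^{(i)}+e^{(i)},\qquad|f^{(i)}|\le2^{-i},\qquad\|e^{(i)}\|_1\le2\delta(2+B)^i\le2b^{-j}.\tag{10}$$

By duality,

$$\|D^jg\|_1\le3\cdot2^{-j}\|g\|_\infty.\tag{11}$$

### C. Construction of the Weights

**Lemma 6.** *Let $X$ be stationary, and let $\mu=t^{-1}\int_0^t\delta_{X_s}ds$. There is a random function $h$, jointly measurable in its argument and in $(X_s)_{s\le t}$, such that $|h|\le5U$, $\mathbb Eh(y)=1$ for all $y$, and*
$$\big(\mathbb E|\mu(g)-\pi(hg)|^2\big)^{1/2}\le\eta\|g\|_2\qquad\text{for all }g\in L^2(\pi),$$
*where $\eta=\Lambda^3/\sqrt b$.*

*Proof.* **Step 1: occupation times.** For $V\ge0$ and integers $r\ge1$, we have a form of Kac's moment bound:

$$\mathbb E\mu(V)^r\le e\,r!\,\big\langle\sqrt V,(\sqrt VR\sqrt V)^{r-1}\sqrt V\big\rangle.\tag{12}$$

To see this, order the $r$ integration times. The gaps between them sum to at most $t$, so inserting the factor $e\cdot\exp(-\text{sum of gaps}/t)$ only increases the integral. Then integrate each gap over $[0,\infty)$.

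If $V\in\mathcal D$, then (7) and Cauchy–Schwarz give $\|\sqrt VR\sqrt V\|_{2\to2}\le18+136m\le154m$. Hence $\mathbb E\exp(\mu(V)/(308m))\le2$. Since $\mu(V)\le B$,

$$\mathbb E(\mu(V)-U)_+\le2Be^{-U/(308m)}\le2b^{-3j}.\tag{13}$$

**Step 2: the smoothed occupation measure.** We use the identity
$$Q^j=D^j+\sum_{i<j}Q^{j-1-i}KD^i .$$
Define
$$h_i(y)=\mu\big(Q^{j-1-i}\kappa(\cdot,y)\big),\qquad\hat h=\sum_{i<j}(D^*)^ih_i .$$
These are jointly measurable, because $Q^*$ is represented by a kernel on a standard Borel space. For bounded $g$, the identity gives
$$\mu(Q^jg)=\pi(\hat hg)+\mu(D^jg).$$

Each $Q^{j-1-i}\kappa(\cdot,y)$ belongs to $\mathcal D$, so (13) applies to $h_i(y)$. Split $h_i$ into $\min\{h_i,U\}$ and $(h_i-U)_+$. Apply (10) to the first part, and apply the $L^1$ bound $(1+B)^i\le b^{2j}$ to the second. If $\tilde h$ denotes $\hat h$ clipped to $[-2U,2U]$, we obtain
$$\mathbb E\|\hat h-\tilde h\|_1\le j(2Ub^{-j}+2b^{-j})\le2^{-j}.$$
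Together with (11) and stationarity, this yields

$$\mathbb E|\mu(Q^jg)-\pi(\tilde hg)|\le4\cdot2^{-j}\|g\|_\infty.\tag{14}$$

**Step 3: the effect of smoothing.** For bounded $g$, put $\psi=a\sum_{i=1}^{jm}R_a^ig$. Then $(I-P)\psi=g-Q^jg$ and $\|\psi\|_2\le jma\|g\|_2$. Dynkin's formula gives
$$t\,\mu(g-Q^jg)=\psi(X_0)-\psi(X_t)+\mathcal M_t,$$
where the martingale satisfies
$$\mathbb E\mathcal M_t^2=2t\langle\psi,(I-P)\psi\rangle\le4tjma\|g\|_2^2 .$$
Since $jma/t=O(\Lambda^5/b)$,

$$\mathbb E\,\mu(g-Q^jg)^2\le C\Lambda^5\|g\|_2^2/b.\tag{15}$$

**Step 4: mean square error.** Let $\|g\|_2=1$. Write $g=g_1+g_2$, with $g_1=g1_{|g|\le b}$.

The variable $\mu(Q^jg_1)-\pi(\tilde hg_1)$ is bounded in absolute value by $3Ub$. By (14), its second moment is at most $12Ub^22^{-j}\le1/b$. Inequality (15) accounts for the remaining part of $\mu(g_1)$.

Next, $\|g_2\|_1\le1/b$, so $|\pi(\tilde hg_2)|\le2U/b$. By (12) and (7),
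$$\mathbb E\mu(|g_2|)^2\le2e\langle|g_2|,R|g_2|\rangle\le C/b .$$
Altogether, $\mathbb E|\mu(g)-\pi(\tilde hg)|^2\le C\Lambda^5/b\le\eta^2$.

Finally, set $h=\tilde h-\mathbb E\tilde h+1$. Since $\mathbb E\mu(g)=\pi(g)$, this replaces the error by its centered version, which cannot increase the second moment. ∎

**Proof of Theorem 1.** Take $E$ from Lemma 2 and work with the chain of visits to $\Xi\setminus E$. Its invariant law is $\pi'$. It is $(t,b)$-regular for
$$b=C_0p^{-1}\log^8(1/p),\qquad t=72H(p)\,bp .$$
Choose the absolute constant $C_0$ so that Lemma 6 applies and $9\eta^2\le p/\log^2(1/p)$.

Let $\gamma=(5U)^{-2}$ and $N=\lceil\Lambda/\gamma\rceil=O(\Lambda^{15})$. First suppose that we have $N$ independent stationary blocks of duration $t$, with pairs $(\mu_l,h_l)$ as in Lemma 6. Define

$$f_0=1,\qquad f_l=f_{l-1}(1-\gamma h_l),\qquad\nu^*=\gamma\sum_{l=1}^Nf_{l-1}\mu_l .\tag{16}$$

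Every $f_l$ is nonnegative, so $\nu^*$ is a nonnegative measure on the observed states. For each $y$,
$$\mathbb E(1-\gamma h_l(y))^2\le1-2\gamma+\gamma^2(5U)^2=1-\gamma .$$
By independence, $\mathbb E\|f_lg\|_2^2\le(1-\gamma)^l\|g\|_2^2$.

Telescoping $f_{l-1}-f_l=\gamma h_lf_{l-1}$ gives
$$\nu^*(g)-\pi'(g)=\gamma\sum_{l=1}^N\big[\mu_l(f_{l-1}g)-\pi'(h_lf_{l-1}g)\big]-\pi'(f_Ng).$$
Apply Lemma 6 to the $l$-th bracket, conditionally on the earlier blocks. By Minkowski's inequality, the root mean square error is at most
$$\Big(\gamma\eta\sum_{l\ge0}(1-\gamma)^{l/2}+(1-\gamma)^{N/2}\Big)\|g\|_2\le(2\eta+b^{-1/2})\|g\|_2\le3\eta\|g\|_2 .$$
Summing over coordinates proves item 3.

The actual scheme applies (16) to successive blocks of one trajectory. Before each block, it pauses for a sum of $\lceil24\Lambda\rceil$ independent exponential times of mean $t$. By Lemma 1, conditionally on the past, the block starts within total variation distance $(5/6)^{24\Lambda}\le b^{-4}$ of $\pi'$. All blocks can thus be coupled to independent stationary blocks, except with probability $Nb^{-4}\le p^2$. This proves item 2.

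The expected duration is $O(N\Lambda t)=O(H(p)\log^{24}(1/p))$. Lemma 2 converts this into a bound of the same order on steps of the original chain, proving item 1. ∎

### D. Proofs of the Guarantees

**Lower bounds in Theorems 2 and 3.** Let $q=\pi(A)\ge16\varepsilon^2$. On $\mathbb X=[-\frac12,\frac12]$, consider
$$\ell^\pm(x;\xi)=\pm x1_A(\xi)/\sqrt q .$$
Both instances satisfy Assumption 1. Run a procedure on both with the same trajectory and internal randomness. The runs agree before $\tau_A$. On $\{\sigma<\tau_A\}$ they return the same point, and its two excess risks sum to $\sqrt q$. Accuracy $\varepsilon$ therefore forces
$$\mathbb P_z(\sigma<\tau_A)\le2\varepsilon/\sqrt q\le\tfrac12\qquad\text{for every }z.$$

Now restart the procedure on $\ell^+$ each time it stops. The expected number of runs needed to hit $A$ is at most two. Hence $H(A)$ is at most twice the cost. Take the supremum over $A$.

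For Theorem 3, use $x_0=0$ and $T^\pm(x;\xi)=\pm1_A(\xi)/\sqrt q$. These satisfy Assumption 2. At any point, their two truncated residuals sum to at least $\sqrt q$, so the same argument applies. ∎

**Upper bound in Theorem 2.** We may assume $H(p)<\infty$. By Theorem 1, the measures $\nu_1,\dots,\nu_n$ can be coupled to independent copies of $\nu^*$, except with probability $np^2\le\sqrt p$. Excess risk is at most one, so failure of the coupling adds at most $\sqrt p$. We analyze the independent copies.

Let $J'(x)=\pi'(\ell(x;\cdot))$, which is $\sqrt2$-Lipschitz. Let $x_0^\circ$ minimize $J'$ over $\mathbb X$. For $i\ge1$, let $x_i^\circ$ minimize $J'(x)+\frac{\lambda_i}2\|x-x_{i-1}\|^2$ over $\mathbb X$. Put $d_i=\|x_i-x_i^\circ\|$.

Condition on $x_{i-1}$. Subdifferentiation commutes with integration for finite convex integrands (Shapiro, Dentcheva and Ruszczyński 2009, Chapter 7). Thus there is a measurable selection $g(\xi)\in\partial\ell(x_i^\circ;\xi)$ with
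$$\langle\pi'(g)+\lambda_i(x_i^\circ-x_{i-1}),\,x-x_i^\circ\rangle\ge0\qquad(x\in\mathbb X).$$
Because $\nu_i\ge0$, the weighted objective is $\lambda_i$-strongly convex. It has the subgradient $\nu_i(g)+\lambda_i(x_i^\circ-x_{i-1})$ at $x_i^\circ$. It follows that
$$\lambda_id_i\le\|\nu_i(g)-\pi'(g)\| .$$
Theorem 1 gives $\mathbb Ed_i^2\le2p/\lambda_i^2=2\cdot4^{-i}$. This bound also holds for $i=0$.

Optimality of $x_i^\circ$ gives $J'(x_i^\circ)-J'(x_{i-1}^\circ)\le\lambda_id_{i-1}^2/2$. Therefore
$$\mathbb EJ'(x_n)-\min_{\mathbb X}J'\le\sum_{i=1}^n\frac{\lambda_i}2\mathbb Ed_{i-1}^2+\sqrt2\,\mathbb Ed_n\le6\sqrt p .$$
By (3), $J-J'$ is $2\sqrt p$-Lipschitz. The total expected excess risk is thus at most $9\sqrt p\le\varepsilon$. The cost is $n=O(\log(1/\varepsilon))$ times that in Theorem 1. ∎

**Proof of Corollary 1.** Run Algorithm 1 successively $s=\lceil\log_2(2/\beta)\rceil$ times. Conditionally on the past, each run has excess risk at most $2\varepsilon$ with probability at least $1/2$. Some run succeeds with probability at least $1-\beta/2$.

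Next, draw $O(\log(s/\beta))$ further measures. For each candidate $x$, integrate $\ell(x;\cdot)-\ell(x_0;\cdot)$, which has $L^2(\pi)$-norm at most one. By (4), Chebyshev's inequality and item 2 of Theorem 1, each estimate is within $\varepsilon$ of $J(x)-J(x_0)$ with conditional probability at least $3/4$. By Azuma's inequality and a union bound, the medians for all candidates are within $\varepsilon$ with probability at least $1-\beta/2$. Return the candidate with the smallest median. ∎

**Upper bound in Theorem 3.** Use the same coupling. Put
$$G(x;\xi)=x-T(x;\xi),\qquad G'(x)=\pi'(G(x;\cdot)),\qquad s(x)=1+2\|x-x^*\| .$$
The maps $G(\cdot;\xi)$ and $G'$ are monotone and 2-Lipschitz. Also, $\|G(x;\cdot)\|_{L^2(\pi)}\le s(x)$, and (3) gives $\|G'(x^*)\|\le2\sqrt p$.

Let $\mathcal J_i=(I+G'/\lambda_i)^{-1}$. Set $x_i^\circ=\mathcal J_ix_{i-1}$, $x_0^\circ=x^*$, and $d_i=\|x_i-x_i^\circ\|$. Equation (5) says that
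$$\nu_i(G(x_i;\cdot))+\lambda_i(x_i-x_{i-1})=0 .$$
Monotonicity gives $\lambda_id_i\le\|(\nu_i-\pi')(G(x_i^\circ;\cdot))\|$. Hence, for $i\ge1$,

$$\lambda_i(\mathbb Ed_i^2)^{1/2}\le\frac{\sqrt{2p}}{\log(1/p)}\big(\mathbb Es(x_i^\circ)^2\big)^{1/2}.\tag{17}$$

The resolvent $\mathcal J_i$ is nonexpansive and maps $x^*+G'(x^*)/\lambda_i$ to $x^*$. Thus $s(x_i^\circ)\le s(x_{i-1})+2^{2-i}$. By (17),
$$(\mathbb Es(x_i)^2)^{1/2}\le(1+3\cdot2^{-i})(\mathbb Es(x_i^\circ)^2)^{1/2}.$$
Since $s(x_0)\le3$, all these second moments are bounded by an absolute constant.

The Yosida map $G'\mathcal J_i=\lambda_i(I-\mathcal J_i)$ is $\lambda_i$-Lipschitz and satisfies $\|G'\mathcal J_ix\|\le\|G'(x)\|$. Therefore
$$\|G'(x_i^\circ)\|\le\|G'(x_{i-1}^\circ)\|+\lambda_id_{i-1}.$$
Sum over $i$, using (17), $d_0\le1$ and $n=O(\log(1/p))$. This gives $\mathbb E\|G'(x_n^\circ)\|\le C\sqrt p$.

Finally, by (3),
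$$\|x_n-\bar Tx_n\|\le\|G'(x_n^\circ)\|+2d_n+2\sqrt p\,s(x_n).$$
Since $\lambda_n\ge1$, the right side has mean at most $C\sqrt p$. Take $p=\varepsilon^2/C$ for a sufficiently large $C$. ∎

### E. Proof of Proposition 1

Let $\pi(A)=q$, and let $P_Y$ be the kernel on the cycle. Decompose $1_A$ into its conditional mean given $Y$ and the orthogonal remainder. The chain preserves this decomposition and contracts the remainder by a fixed factor $\rho<1$. In stationarity,
$$\operatorname{Cov}(1_A(\xi_0),1_A(\xi_k))\le q\rho^k+q^2\max_{y,y'}|LP_Y^k(y,y')-1| .$$
The eigenvalues of the lazy cycle show that the maximum sums over $k$ to $O(L^2)$.

The number of visits to $A$ in $s$ steps therefore has mean $sq$ and variance $O(s(q+q^2L^2))$. By Chebyshev's inequality and the mixing time bound, every period of length $O(L^2+1/q)$ hits $A$ with probability at least $1/2$, from any starting state. Hence $H(A)=O(L^2+1/q)$.

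Conversely, hitting half of the cycle from the farthest point takes $\Omega(L^2)$ steps. For a set of probability between $p$ and $2p$, we have $\mathbb P_\pi(\tau_A<s)\le2ps$ for every integer $s$. These two facts give the lower bound in item 1.

A ball of radius $r=\lfloor L^2/4\rfloor$ in the expander has at most $3\cdot2^r$ vertices. By a union bound, $K\le2^{L^2/8}$ independent uniform vertices are pairwise farther apart than $r$ with probability at least $1/2$. A trajectory containing them has length at least $(K-1)r$. This proves item 2.

For item 3, take a normalized eigenfunction of the cycle with eigenvalue $\vartheta=1-\Theta(L^{-2})$. Its average has variance $K^{-2}\sum_{k,l<K}\vartheta^{|k-l|}=\Omega(L^2/K)$ for $K\ge L^2$. ∎
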